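# Stability of Probability Control with and without Transportation Delay: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract* – **Tsumura, Nguyen, Wakayama and Hara gave design conditions under which the storage function of a cyclic manufacturing system with stochastic actuators is nonincreasing in conditional expectation. Their production gains lie in (0, 1), and their transportation delays are constant and known. We give a short, complete proof with the same compensator, storage functions and constants. One identity for a Toeplitz quadratic form replaces both the Cholesky decomposition and the block matrix inequality of the original argument. Under the same design conditions, the proof shows that the storage function is nonincreasing along almost every sample path. It also yields the smallest dissipativity constant of a delay-compensated production process.**

## I. INTRODUCTION

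In a large factory it is often impractical to schedule every vehicle. An alternative is to let the vehicles act at random and to adjust by feedback the probability of each action. Tsumura, Nguyen, Wakayama and Hara [1] study this "probability control" by dissipativity. They give a general interconnection criterion [1, Props. 4, 5]. They then derive their main stability results for cyclic manufacturing systems, first without transportation delay [1, Props. 6, 7] and then with it [1, Props. 8, 9].

The difficulty lies in the delayed case. For a delay of $d$ steps, the storage function is given by a recursively defined matrix of size $2d+2$. The proof sketched in [1] obtains its positivity from a Cholesky decomposition, and then checks a Kalman–Yakubovich–Popov (KYP) inequality of size $2d+4$ block by block. Neither computation is displayed there, and we know of no other proof. Two questions arise: (i) can these computations be avoided? (ii) is the expectation in the conclusion needed?

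The idea of this paper is to list the present stock and the shipments in transit in order of arrival, as $v_0,v_1,\dots,v_d$. Apart from a sum of squares, twice the storage function is
$$\sum_{j,k}v_j^TA^{|j-k|}v_k ,$$
where $A$ is the production matrix. In one time step the first two entries of the list merge, and the new input is added at the two ends. A two-line identity shows that merging cannot increase the form, and this gives both positivity and dissipation. The cross term created by the new input is exactly the compensator output. The delay-free case needs only convexity.

The answer to (ii) is no for the manufacturing system. For a given command, each actuator is either idle or takes one definite action, so its passivity in the mean already holds for each outcome.

Several ingredients are classical. Adding the storage functions of subsystems goes back to Willems [2] and Moylan and Hill [3]; see [4] for discrete time. We use this one-line step as in [1] and claim no simplification of it. The kernel $A^{|j-k|}$ is that of Kac, Murdock and Szegő [5] in the scalar case, and its positivity for contractions is familiar from Sz.-Nagy's dilation theory [6, Ch. I]. Absorbing pending inputs into the state is the principle of predictor methods [7]. Dissipativity under random input delays, a different problem, is treated by linear matrix inequalities in [8]. The model, the compensator and the design conditions are due to [1]. No result of these works is assumed below.

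Section II recalls the model. Section III gives the interconnection inequality and the merging identity. Section IV proves the main result. Section V, which is not needed for that proof, checks the computation on an example and sharpens the constant. Section VI concludes.

## II. THE MANUFACTURING SYSTEM

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbf 1$ is an all-one vector. We usually omit the time $t$ and mark values at time $t+1$ by a superscript $+$.

### A. Dynamics of the stock levels

There are $N$ production processes (PPs). PP $i$ has an input buffer and an output buffer, with stock levels $x^i=(x^i_I,x^i_O)^T$. It has a production gain $h^i\in(0,1)$ and a known constant integer delay $d^i\ge0$. Its dynamics are
$$x^i(t+1)=A^ix^i(t)+B_Ou^i(t)+B_Iu^i(t-d^i),\tag{1}$$
where $u^i=(u_I^i,u_O^i)^T$ and
$$A^i=\begin{bmatrix}1-h^i&h^i\\h^i&1-h^i\end{bmatrix},\quad B_I=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad B_O=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$
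The symmetric matrix $A^i$ has eigenvalue $1$ on $\mathbf 1$ and eigenvalue $1-2h^i$ on $(1,-1)^T$. Hence $|A^iv|\le|v|$, with equality only for multiples of $\mathbf 1$. Each PP produces an output $y^i\in\mathbb R^2$, specified in Section IV.

### B. Routes and stochastic actuators

There are $M$ routes, described by a $2N\times M$ incidence matrix $B$. Each column has $-1$ at the sending output buffer, $+1$ at the receiving input buffer, and zeros elsewhere. Thus $B^T\mathbf 1=0$. The stacked inputs and outputs are connected by
$$u=Bu_a,\qquad y_c=-B^Ty.\tag{2}$$

On route $\ell$, a memoryless controller maps $y_c^\ell$ to a command $u_c^\ell\in[-1,1]$. Given the past, the actuator outputs
$$u_a^\ell=\begin{cases}\operatorname{sgn}u_c^\ell&\text{with probability }|u_c^\ell|,\\0&\text{with probability }1-|u_c^\ell|.\end{cases}\tag{3}$$
Different routes need not be independent. The *cyclic* system has the routes $1\to2\to\dots\to N\to1$.

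## III. DISSIPATIVITY AND A MERGING IDENTITY

### A. Definition and interconnection

**Definition 1**: A system with state $x$, input $u$ and output $y$ is *$\gamma$-dissipative* with storage function $V\ge0$ if, for all states and inputs,
$$V(x^+)-V(x)\le u^Ty+\gamma|u|^2.\tag{4}$$

This is called $(\Theta,\gamma I,0.5I)$ dissipativity in [1]. It persists when $\gamma$ is increased.

**Proposition 2**: Let systems $i=1,\dots,N$ be $\gamma^i$-dissipative with storage functions $V^i$. Connect them by $u=-Lz$ and $\bar y=L^Ty$, where
$$\mathrm{diag}\{\delta^\ell\}\ge L^T\mathrm{diag}\{\gamma^iI\}L .$$
Put $V=\sum_iV^i$ and $W^\ell=z^\ell\bar y^\ell-\delta^\ell(z^\ell)^2$. Then, for every value of $z$,
$$V(x^+)-V(x)\le-\sum_\ell W^\ell.\tag{5}$$
In particular, if $z$ is random and $E[\sum_\ell W^\ell\mid x]\ge0$, then $E[V(x^+)\mid x]\le V(x)$.

**Proof**: Summing (4) gives
$$V(x^+)-V(x)\le-z^T\bar y+z^TL^T\mathrm{diag}\{\gamma^iI\}Lz\le-\sum_\ell W^\ell.\qquad\blacksquare$$

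As in the proofs in [1], the expectation in the passivity hypothesis is taken given the current state. Then [1, Prop. 4] is the case $N=1$, $L=I$, $\delta^\ell=\delta$, and [1, Prop. 5] is the case where each $W^\ell$ has nonnegative mean.

### B. The merging identity

Let $A$ be symmetric, with $|Av|\le|v|$ for all $v$. For a list of vectors define
$$T(v_0,\dots,v_n)=\sum_{j,k=0}^nv_j^TA^{|j-k|}v_k .$$
Appending a zero vector to the list does not change $T$.

**Proposition 3**: For $n\ge1$,
$$T(v_0,\dots,v_n)=|v_0|^2-|Av_0|^2+T(Av_0+v_1,v_2,\dots,v_n).\tag{6}$$
Consequently, $T\ge0$.

**Proof**: Let $p=\sum_{k=1}^nA^{k-1}v_k$. Collecting the terms that contain $v_0$ gives
$$\begin{aligned}T(v_0,\dots,v_n)&=|v_0|^2+2(Av_0)^Tp+T(v_1,\dots,v_n),\\T(Av_0+v_1,v_2,\dots,v_n)&=|Av_0|^2+2(Av_0)^Tp+T(v_1,\dots,v_n).\end{aligned}$$
Subtracting yields (6). Nonnegativity follows by induction from $T(v_0)=|v_0|^2$. ∎

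## IV. STABILITY OF THE MANUFACTURING SYSTEM

Subsections A and B concern a single PP, so the index $i$ is dropped there.

### A. Production process without transportation delay

For $d=0$, put
$$y=x,\qquad V=\tfrac12|x|^2,\qquad\gamma_m=\frac1{2(1-h)}.\tag{7}$$

**Proposition 4**: For $0<h<1$ and $d=0$, the PP with the output and storage function in (7) is $\gamma_m$-dissipative.

**Proof**: Let $J$ exchange the two coordinates, so that $x^+=(1-h)\big(x+\frac{u}{1-h}\big)+hJx$. By convexity and $|Jx|=|x|$,
$$|x^+|^2\le(1-h)\Big|x+\frac u{1-h}\Big|^2+h|x|^2=|x|^2+2u^Tx+\frac{|u|^2}{1-h}.\qquad\blacksquare$$

### B. Production process with transportation delay

*Compensator and storage function:*

For $d\ge1$, the state is $\bar x=(x,w_1,\dots,w_d)$, where $w_k=u(t-d+k-1)$. In [1, (40)], a symmetric matrix $\Omega$ with $(d+1)\times(d+1)$ blocks is defined by
$$\begin{gathered}\Omega_{j,j}=I_2,\qquad\Omega_{1,2}=AB_I,\\\Omega_{1,k}=A\Omega_{1,k-1},\quad\Omega_{2,k}=B_I\Omega_{1,k-1}\quad(k\ge3),\\\Omega_{j,k}=\Omega_{j-1,k-1}\quad(3\le j<k).\end{gathered}$$
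The compensator, storage function and constant of [1, (41), (43), (44)] are
$$y=(B_O+\Omega_{d+1,1})(Ax+B_Iw_1)+\sum_{k=2}^d(B_O\Omega_{1,k}+\Omega_{d+1,k}B_I)w_k,\tag{8}$$
$$V=\tfrac12\bar x^T\Omega\bar x,\qquad\gamma_m=\frac{3+\sqrt{1+\beta^2}}4,\tag{9}$$
where $\beta=1-(1-2h)^d\in(0,2)$. By the eigenvalues and eigenvectors of $A$, the off-diagonal entries of $A^d$ equal $\beta/2$.

**Proposition 5** ([1, Prop. 8]): For $0<h<1$ and $d\ge1$, the function $V$ in (9) is nonnegative, and the PP with output (8) is $\gamma_m$-dissipative with storage function $V$.

**Proof**: The recursion says that $\Omega_{1,k+1}=A^kB_I$ for $k\ge1$, and $\Omega_{j+1,k+1}=B_IA^{k-j}B_I$ for $1\le j<k$. Introduce three lists indexed by $0,\dots,d$:
$$\begin{aligned}v&=(x,\;B_Iw_1,\dots,B_Iw_d),\\r&=(Ax+B_Iw_1,\;B_Iw_2,\dots,B_Iw_d,\;0),\\s&=(B_Ou,\;0,\dots,0,\;B_Iu).\end{aligned}$$
In this notation (1), (8) and (9) read
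$$v^+=r+s,\qquad y=\sum_{k=0}^d(B_OA^k+B_IA^{d-k})r_k,\qquad2V=T(v)+\sum_{k=1}^d|B_Ow_k|^2.\tag{10}$$

Proposition 3 gives $V\ge0$ and $T(r)=T(v)-(|x|^2-|Ax|^2)$. Now expand $T(r+s)$. Only $s_0$ and $s_d$ can be nonzero, so the cross term is $2u^Ty$, and
$$T(s)=|u|^2+2u^TB_OA^dB_Iu=|u|^2+\beta u_Iu_O .$$
Therefore
$$T(v^+)-T(v)=2u^Ty+|u|^2+\beta u_Iu_O-\big(|x|^2-|Ax|^2\big).\tag{11}$$

In one step, the sum $\sum_k|B_Ow_k|^2$ loses its first term and gains $u_O^2$. Hence
$$2(V^+-V)\le2u^Ty+u^T\begin{bmatrix}1&\beta/2\\\beta/2&2\end{bmatrix}u .$$
The larger eigenvalue of this matrix is $(3+\sqrt{1+\beta^2})/2=2\gamma_m$. ∎

**Remark**: The proof in [1] also asserts that $\Omega$ is positive definite. This is not needed below, but it too follows from (6). By (10), it suffices to show that $T(v_0,\dots,v_n)=0$ forces all $v_k=0$ when $v_1,\dots,v_n$ have zero second coordinate. This is clear for $n=0$. For $n\ge1$, (6) gives $|Av_0|=|v_0|$, so $Av_0=v_0$ is a multiple of $\mathbf 1$. Induction applied to the merged list gives $v_0+v_1=v_2=\dots=v_n=0$. Comparing second coordinates, we get $v_0=v_1=0$.

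### C. The overall system

**Procedure (after [1, Procedures 1 and 2])**

Step 1: Give PP $i$ the output $y^i$, storage function $V^i$ and constant $\gamma_m^i$ of (7) if $d^i=0$, and those of (8) and (9) if $d^i\ge1$.

Step 2: Choose the controllers so that, for every route $\ell$ and every value of $y_c^\ell$,
$$E[u_a^\ell y_c^\ell]\ge\delta^\ell E[(u_a^\ell)^2],\tag{12}$$
with constants satisfying
$$\mathrm{diag}\{\delta^\ell\}\ge B^T\mathrm{diag}\{\gamma_m^iI_2\}B.\tag{13}$$

*Main result:*

For $c\in\mathbb R$, let $V_c(t)$ be $\sum_iV^i$ at time $t$, evaluated with each $x^i$ replaced by $x^i-c\mathbf 1$ and with the past inputs unchanged.

**Proposition 6**: Let the system (1)–(3), with gains $h^i\in(0,1)$ and known constant delays $d^i\ge0$, be designed by the Procedure. Then, with probability one,
$$V_c(t+1)\le V_c(t)\qquad\text{for all }t\ge0\text{ and all }c\in\mathbb R.\tag{14}$$

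**Proof**: Given $y_c^\ell$, the variable $W^\ell=u_a^\ell y_c^\ell-\delta^\ell(u_a^\ell)^2$ takes at most one nonzero value, by (3). Its mean is nonnegative by (12). Thus, with probability one, $W^\ell\ge0$ for all routes and times.

Since $A^i\mathbf 1=\mathbf 1$, the shifted stocks $x^i-c\mathbf 1$ satisfy (1) with the same inputs. By (7) and (10), their outputs are $y^i-c\mathbf 1$. Since $B^T\mathbf 1=0$, the shift leaves $y_c$, and hence each $W^\ell$, unchanged.

By Propositions 4 and 5 and (13), we may apply (5) to the shifted system with $L=B$, $z=-u_a$ and $\bar y=-y_c$. This gives $V_c(t+1)-V_c(t)\le-\sum_\ell W^\ell\le0$. ∎

*Recovery of the original statements:*

In the cyclic system each buffer lies on exactly one route, so (13) reads $\delta^{j\to i}\ge\gamma_m^j+\gamma_m^i$. With a common gain and no delay, this is the condition $\delta\ge2\gamma_m$ of [1, Procedure 1]. With delay, (13) is [1, (47)].

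Now take conditional expectations in (14). The choice $c=0$ gives [1, Prop. 6] and its delayed counterpart, whose proof is omitted in [1]. The choice $c=\mathbf 1^Tx(0)/(2N)$ gives [1, Props. 7 and 9]. Proposition 6 itself requires neither the cyclic structure nor a common gain.

## V. VERIFICATION AND THE BEST CONSTANT

### A. A check by hand

Take $h=1/4$ and $d=2$, so that $\beta=3/4$. Let $x=(4,0)^T$, $w_1=w_2=(1,0)^T$ and $u=(1,1)^T$. Then $x^+=(4,2)^T$, and (8) gives $y=(29/8,\,5/4)^T$. Direct evaluation gives $T(v)=30.5$ and $T(v^+)=37$. The right side of (11) is $9.75+2+0.75-6=6.5$, which equals their difference.

### B. The smallest dissipativity constant

The sum of squares in (10) only enlarges the constant. Removing it gives the best possible one.

**Proposition 7**: Let $0<h<1$, $d\ge1$ and $\gamma_*=(2+\beta)/4$. The PP with output (8) is $\gamma_*$-dissipative with storage function $T(v)/2$. For $\gamma<\gamma_*$, it is not $\gamma$-dissipative with any storage function.

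**Proof**: The first claim follows from (11) and $u_Iu_O\le|u|^2/2$.

For the second, fix $n\ge d$. Let $a(t)$ be $1$ for $0\le t<n$, $-1$ for $n\le t<2n$, and $0$ otherwise. Start from $\bar x=0$ and apply $u(t)=(a(t),a(t-d))^T$. Then $x^+=Ax+a(t-d)\mathbf 1$. So $x$ remains a multiple of $\mathbf 1$, and $\bar x$ is back at $0$ at time $2n+2d$.

Over this cycle, $\sum|u|^2=4n$ and $\sum u_Iu_O=2n-3d$. Summing (11) gives
$$2\sum u^Ty=-4n-\beta(2n-3d).$$
Summing (4), for any storage function, gives $0\le\sum u^Ty+4n\gamma$. Hence $\gamma\ge\gamma_*-3\beta d/(8n)$, and we let $n\to\infty$. ∎

Proposition 6 therefore also holds, with the same proof, when $T(v)/2$ and $\gamma_*$ replace $V$ and $\gamma_m$ for the delayed PPs. Note that $\gamma_*<1<\gamma_m$. For the cyclic system with $h=0.1$ and $d=5$, values used in the simulations of [1], the sufficient threshold for $\delta$ falls from about $2.10$ to about $1.34$.

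## VI. CONCLUSIONS

The stability results of [1] follow from convexity in the delay-free case and from the merging identity (6) in the delayed case. The argument uses no matrix factorization and no KYP lemma, and it computes eigenvalues only for $2\times2$ matrices. For the actuators (3), the conclusion holds along almost every sample path.

Like the propositions of [1], Proposition 6 asserts monotonicity of a storage function and not convergence to exact consensus. Indeed, (12) keeps route $\ell$ idle whenever $|y_c^\ell|<\delta^\ell$. The question raised in [1] of stability under uncertain delays is not addressed here.

## REFERENCES

[1] K. Tsumura, B. M. Nguyen, H. Wakayama, and S. Hara, "Distributed stabilization by probability control for deterministic-stochastic large scale systems: Dissipativity approach," arXiv:2005.03193, 2020.

[2] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

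[3] P. J. Moylan and D. J. Hill, "Stability criteria for large-scale systems," *IEEE Trans. Automat. Control*, vol. 23, pp. 143–149, 1978.

[4] A. Martinelli, A. Aboudonia, and J. Lygeros, "Interconnection of (Q,S,R)-dissipative systems in discrete time," arXiv:2311.08088, 2023.

[5] M. Kac, W. L. Murdock, and G. Szegő, "On the eigen-values of certain Hermitian forms," *J. Rational Mech. Anal.*, vol. 2, pp. 767–800, 1953.

[6] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[7] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Automat. Control*, vol. 27, pp. 869–879, 1982.

[8] E. J. LoCicero, A. K. Strong, and L. J. Bridgeman, "Stochastic dissipativity for systems with probabilistic input delays," arXiv:2401.02569, 2024.
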